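\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{conjecture}[lemma]{Conjecture}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\local}{\textsc{Local}}
\newcommand{\F}{\mathbb{F}}

\title{A Conditional Lower Bound for 2-Ruling Sets in\\
Sublinear-Memory MPC, without Component Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming the 1-vs-2 cycles conjecture, we show that a $2$-ruling set cannot be computed in $o(\log\log n)$ rounds of Massively Parallel Computation with polynomially many machines of memory $O(n^\eps)$, for any constant $\eps<1$. The bound applies to \emph{all} algorithms, including those that are not component-stable, such as algorithms obtained by the method of conditional expectations. In terms of the maximum degree it rules out $o(\log\log\Delta)$ rounds, which is tight for $\log n\le\Delta\le 2^{\log^{o(1)}n}$. The proof combines a general lifting lemma with an unconditional indistinguishability theorem. The lemma also removes component stability from the known conditional bounds for maximal independent set and maximal matching. The theorem also shows that $2$-ruling sets need $\tilde\Omega(\log^{1/5}n)$ rounds in the randomized \local{} model.
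\end{abstract}

\section{Introduction}
The complexity of ruling sets in Massively Parallel Computation (MPC) is now understood when machines have linear memory. A \emph{$2$-ruling set} is an independent set that comes within two hops of every vertex; every maximal independent set (MIS) is one. Pai and Pemmaraju~\cite{PP22} computed a $2$-ruling set deterministically in $O(\log\log n)$ rounds by derandomizing the sparsification of~\cite{KP12}. Constant-round algorithms followed, first randomized~\cite{CKPU23} and then deterministic~\cite{GP24}.

Pai and Pemmaraju asked how far this approach extends to sublinear memory. There the best algorithms take $\tilde O(\log^{1/6}n)$ rounds with randomness~\cite{KPP20} and $\tilde O(\log^{1/3}n)$ rounds without~\cite{JKPS25}. Yet, to our knowledge, no published result excludes even a constant-round algorithm. The available method~\cite{GKU19,CDP21} turns a \local{} lower bound of $T$ rounds into a conditional MPC lower bound of $\Omega(\log T)$ rounds, and it falls short in two ways. First, it applies only to \emph{component-stable} algorithms, whose output on one connected component does not depend on the other components. Agreeing on a global seed violates this requirement, and unstable algorithms do beat some of the lifted bounds~\cite{CDP21}. Second, the published randomized \local{} bound for $2$-ruling sets is only $\tilde\Omega(\log\log n)$~\cite{BBO20,BBKO22}, so lifting it gives at most $\Omega(\log\log\log n)$.

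We address both points. Our main result, Theorem~\ref{thm:main}, is that under the 1-vs-2 cycles conjecture \emph{no} sublinear-memory algorithm with polynomially many machines finds a $2$-ruling set in $o(\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree. So the constant-round algorithms do not extend to sublinear memory. The bound matches the deterministic $O(\log\log\Delta+\log\log\log n)$-round MIS algorithm of Czumaj, Davies, and Parter~\cite{CDP21} for $\log n\le\Delta\le2^{\log^{o(1)}n}$. In this range, under the conjecture, $2$-ruling sets and MIS both have complexity $\Theta(\log\log\Delta)$, with or without randomness. We do not settle the question of~\cite{PP22} whether $\poly(\log\log n)$ rounds suffice for all degrees.

The proof has two independent parts. Lemma~\ref{lem:lift} shows that any algorithm that selects two locally indistinguishable vertices with noticeably different probabilities can be used to speed up connectivity. It needs no stability because all the graphs on which it runs the algorithm are isomorphic. It does need a lower bound that involves only the selection probabilities of single vertices, and the bounds of~\cite{BBO20,BBKO22} are not of this form. Theorem~\ref{thm:hard}, the main technical result, supplies one. It also gives an unconditional randomized \local{} bound of $\tilde\Omega(\min\{\log^{1/4}\Delta,\log^{1/5}n\})$ rounds (Corollary~\ref{cor:local}).

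\subsection{The MPC and \local{} Models}
In \emph{sublinear-memory MPC} the edges of an $n$-vertex graph are spread over $\poly(n)$ machines with $O(n^\eps)$ words of memory each, for a constant $0<\eps<1$. In a round, each machine computes without restriction and then sends and receives $O(n^\eps)$ words. Sorting and prefix sums take $O(1)$ rounds~\cite{GSZ11}. Unconditional superconstant lower bounds in this model would imply new circuit lower bounds~\cite{RVW18}, so we use the standard assumption.

\begin{conjecture}[1-vs-2 cycles; see \cite{GKU19,CDP21}]\label{conj}
No sublinear-memory MPC algorithm distinguishes one cycle of length $\nu$ from two cycles of length $\nu/2$ in $o(\log\nu)$ rounds with probability $1-1/\nu$.
\end{conjecture}

In the \local{} model the vertices are processors with distinct identifiers. In each round they exchange messages of any size with their neighbors. We let them know $n$ and $\Delta$ and use shared and private randomness.

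\subsection{Other Related Work}
In \local{}, a $2$-ruling set can be found in $O(\sqrt{\log\Delta})+\poly(\log\log n)$ rounds with randomness~\cite{BKP14,Gha16,RG20}. On trees and graphs of bounded arboricity $O(\log\log n)$ rounds suffice~\cite{BMU25,BLMU26}, so our hard graphs must be dense.

Several of our ideas have precedents. Bounding selection probabilities through isomorphic views is the method of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW16}. Our induction removes one unit of radius at a time, as round elimination does~\cite{BBO20}. Khoury and Schild~\cite{KS26} proved an $\Omega(\log n/\log\log n)$ bound for MIS on large cliques joined by random bipartite graphs; our basic gadget also consists of large cliques, joined algebraically. Laying out the spheres of a ball along a path comes from Ghaffari, Kuhn, and Uitto~\cite{GKU19}.

\subsection{Technical Preliminaries}
A \emph{cell graph} is a connected, possibly infinite graph of bounded degree, with a root vertex and a partition of its vertices into cliques called \emph{cells}. Its automorphisms must preserve the partition but may move the root. In a cell graph, \emph{distance} always means distance after contracting the cells; ordinary distance is counted in \emph{hops}.

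A \emph{marking} is a set of cells. A \emph{weight function} assigns nonnegative numbers to vertices and is extended to sets by summation. Weights will be selection probabilities, and a mark will be a promise that a cell is rarely selected.

\begin{definition}
A weight function is \emph{$(t,\eta)$-feasible} for a marking if, within distance $t$ of the root, every clique has weight at most $1$ and every marked cell has weight at most $\eta$.
\end{definition}

\begin{definition}
Let $t\in\{-1,0,1,\dots,\infty\}$. For markings $M,M'$ and vertices $v,v'$, write $(M,v)\approx_t(M',v')$ if some automorphism $\alpha$ has $\alpha(v)=v'$ and satisfies $g\in M\Leftrightarrow\alpha(g)\in M'$ for all cells $g$ within distance $t$ of $v$. A function $f(M,v)\ge0$, defined for all markings and vertices, is \emph{$t$-local} if it is constant on the classes of $\approx_t$.
\end{definition}

A $t$-local function is $t'$-local for all $t'\ge t$, and a $(-1)$-local function does not depend on the marking. Similarly, a single weight function $p$ is \emph{$t$-local for} a fixed labeling of the cells and vertices if $p(v)=p(\alpha(v))$ whenever the automorphism $\alpha$ preserves the labels within distance $t$ of $v$.

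\paragraph*{Notation:} $N(\cdot)$ and $N^+(\cdot)$ denote open and closed neighborhoods. $B_t(v)$ is the set of vertices within $t$ hops of $v$, and the \emph{$t$-ball} of $v$ is the subgraph it induces, rooted at $v$. Logarithms are binary.

\section{Lower Bound for 2-Ruling Sets}
The argument has four steps. We (i) construct a graph with a vertex that is hard to dominate, (ii) build from it a symmetric gadget with two markings, (iii) compose such gadgets into a graph with a vertex that is hard to cover within two hops, and (iv) transfer this hardness to MPC.

\subsection{Hiding a Vertex with Matrix Products}
For $d,m\ge1$ let $K=2^m$ and $\Omega=(\F_2^m)^{d+1}$. Write $x\in\Omega$ as $(x_0,\dots,x_d)$, and let $x_{i,\ell}$ be bit $\ell$ of $x_i$. The cell graph $S(d,m)$ has a cell $\{(A,x):x\in\Omega\}$ for every tuple $A=(A_1,\dots,A_d)$ of $m\times m$ matrices over $\F_2$. Edges between cells $A$ and $A'$ exist only if the tuples differ in exactly one column of one matrix. If this is column $\ell$ of $A_i$ and the difference is $a\in\F_2^m$, then $(A,x)$ and $(A',x')$ are adjacent exactly when
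\begin{equation}\label{eq:edge}
x_{i,\ell}=x'_{i,\ell}\qquad\text{and}\qquad x_{i-1}+x'_{i-1}=(1+x_{i,\ell})\,a .
\end{equation}
We call $(i,\ell)$ the \emph{direction} of such an edge. A vertex has at most $|\Omega|/2$ neighbors per direction. The root is $o=(0,0)$, and $S^\circ$ denotes the set of vertices with $x_0=0$.

A \emph{shift} is a map $(A,x)\mapsto(A+A',x)$. For $0\le j\le d$ and $u\in\F_2^m$, the map $\gamma_{j,u}$ keeps $A$ and adds $A_{i+1}\cdots A_ju$ to $x_i$ for each $i\le j$; in particular it adds $u$ to $x_j$. Finally, let $Y_{i,\ell}$ consist of the vertices with $x_{i-1}=0$ and $x_{i,\ell}=1$ for which $A$ vanishes outside column $\ell$ of $A_i$. By~\eqref{eq:edge} it is a clique, and it lies within two hops of $o$.

\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(a)] The shifts and the maps $\gamma_{j,u}$ generate a vertex-transitive group of automorphisms, each of which maps cells to cells by translations of $\Omega$. The map $\gamma_{j,u}$ leaves $x_0$ unchanged at distance less than $j$ from $o$.
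\item[(b)] Let $p$ be a shift-invariant weight function with $p(Y_{i,\ell})\le1$ for all directions, and let $b$ be the weight of the part of the root cell outside $S^\circ$. Then $p(N(o))\le(dm+1)(dm/K+b)$.
\item[(c)] If also $b=0$ and $p(o)=p(\gamma_{d,u}(o))$ for some $u\neq0$, then $p(o)\le1/K$ and $p(N^+(o))\le(dm+1)^2/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Shifts clearly preserve~\eqref{eq:edge}. Consider $\gamma_{j,u}$ and a direction $(i,\ell)$. If $i>j$, then $x_i$, $x'_i$ and $x_{i-1}+x'_{i-1}$ are unchanged. If $i\le j$, the same vector $w=A_{i+1}\cdots A_ju$ is added to $x_i$ and $x'_i$, while $x_{i-1}+x'_{i-1}$ changes by $(A_i+A'_i)w=w_\ell a$. So~\eqref{eq:edge} is preserved. On the root cell $\gamma_{j,u}$ only adds $u$ to $x_j$, which gives transitivity. At distance less than $j$ one of $A_1,\dots,A_j$ is zero, and hence so is $A_1\cdots A_ju$.

(b) The clique $Y_{i,\ell}$ splits over $K$ cells into parts of equal weight, so its part in the root cell has weight at most $1/K$. Every $x\neq0$ with $x_0=0$ lies in such a part: take the least $i$ with $x_i\ne0$. Thus the root cell without $o$ has weight at most $dm/K+b$. A neighbor of $o$ in direction $(i,\ell)$ with column difference $a$ has $x_{i-1}=a\ne0$. Hence the neighbors in one direction have distinct nonzero values of $x$. By shift-invariance they too have total weight at most $dm/K+b$. There are $dm$ directions.

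(c) The vertex $\gamma_{d,u}(o)$ lies in one of the parts above, so $p(o)\le1/K$. Now add the bound of~(b).
\end{proof}

\subsection{A Gadget with Two Markings}
Fix a sufficiently large integer $r$ and set
\[
d=r+3,\qquad m_0=\lceil10\log d\rceil,\qquad S_0=S(d,m_0),\qquad Q=2^{2dm_0},\qquad L=d^4 .
\]
Let $D=|N^+(o)|$ in $S_0$. Then $D\le Q^{1/2+o(1)}$ and $L=Q^{o(1)}$, so
\begin{equation}\label{eq:par}
(dm_0+1)^2/2^{m_0}\le d^{-7}\qquad\text{and}\qquad 16L^3D/Q\le d^{-3}.
\end{equation}
The gadget has a parameter $m$ with $\log Q\le m\le3(r+2)\log Q$. In this range $(d+1)m\le L$. Put $K=2^m$, $\Lambda=3LDK$ and $\eta=(QK)^{-3}$, so that $(\Lambda+\Lambda^2)\eta\le1/K$.

A \emph{block} is a copy of $S(d,m)$. Each of its cells has the \emph{halves} $(i,\ell,\beta)=\{x:x_{i,\ell}=\beta\}$, for $0\le i\le d$, $\ell\in[m]$ and $\beta\in\F_2$. A \emph{link} is a copy of the graph $W$ on $V(S_0)\times[K]$ in which distinct vertices $(s,z),(s',z')$ are adjacent if $s'\in N^+(s)$.

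The gadget $R=R(m)$ is grown like a tree from a root block, whose vertex $o$ is the root $\rho$ of $R$. From every half $(i,\ell,\beta)$ of every cell that is not yet in a link, we hang a new link:
\begin{itemize}
\item Vertex $(o,1)$ of the link is identified with the given half.
\item Every other vertex of the link is identified with the half $(i,\ell,1)$ of the cell $A=0$ of a new block.
\item Halves at adjacent vertices of the link are joined completely.
\end{itemize}
The vertices and cells of $R$ are those of its blocks. There are two evident kinds of automorphisms.
\begin{enumerate}
\item[(A1)] An automorphism of the root block from Lemma~\ref{lem:S}(a) maps each half to a half with the same $(i,\ell)$. The structures hanging from the two are identical, so the automorphism extends to $R$.
\item[(A2)] Consider the link at a half $(i,\ell,1)$ of the root cell. All its vertices, including $(o,1)$, carry identical branches, namely a block with everything that hangs from its other halves. So every automorphism of $W$ extends to $R$.
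\end{enumerate}

\begin{lemma}\label{lem:R}
$R$ is vertex-transitive, each cell is adjacent to at most $\Lambda$ other cells, and there is a clique of $K|\Omega|/2$ vertices within distance $1$ of $\rho$.
\end{lemma}
\begin{proof}
By (A1), all vertices of the root block are equivalent. Any other cell adjacent to the root cell lies in a link at a half of the root cell. Using (A1) we may assume that this half has $\beta=1$, and then (A2) moves the cell to the root cell. As $R$ is connected, all cells, and hence all vertices, are equivalent. A cell has at most $dmK+2L\cdot DK\le\Lambda$ adjacent cells. The halves at $\{o\}\times[K]$ in a link at the root cell form the clique.
\end{proof}

We now define the two markings. Under $H$, a block is unmarked if all links on its path from the root block hang from halves of the form $(0,\ell,1)$. All cells of all other blocks are marked.

For the second marking, call the root cell \emph{open}. Recursively, consider a link hanging from a half with $\beta=1$ of an open cell, and call the cells at its vertices in $S_0^\circ\times[K]$ open. The marking $F$ consists of the cells that are not open. Let $E$ be the set of vertices with $x=0$ in open cells. Since $\rho$ lies only in halves with $\beta=0$, all its neighbors outside the root cell lie in cells of $F$.

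Marking $H$ makes $\rho$ itself light. Marking $F$ makes everything else within two hops of $\rho$ light.

\begin{lemma}\label{lem:HF}
Let $p$ be a weight function on $R$.
\begin{enumerate}
\item[(a)] If $p$ is $r$-local for $H$ and the root cell has weight at most $1$, then $p(\rho)\le K^{-3}$.
\item[(b)] If $p$ is $r$-local and $(2,\eta)$-feasible for $H$, then $p(N(\rho))\le2L^2/K$.
\item[(c)] If $p$ is $r$-local for the labeling $(F,E)$ and $(2,\eta)$-feasible for $F$, then $p(N(\rho))\le2L^2/K$ and $p(B_2(\rho)\setminus\{\rho\})\le2d^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $R$ is grown like a tree, it contains no shortcuts between cells of one block or of one link.

(a) Let $j\in\{d-2,d-1,d\}$, so $j>r$. On cells of the root block within distance $r$ of $\rho$, the map $\gamma_{j,u}$ fixes every half $(0,\ell,\beta)$. Everything hanging from the other halves is marked. So the extension (A1) preserves $H$ within distance $r$ of the root cell. Compositions of these maps take $\rho$ to $K^3$ different vertices of the root cell, which all have weight $p(\rho)$.

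(b) At the link of a half $(0,\ell,1)$ of the root cell, the automorphisms (A2) preserve $H$. The $K$ halves at $\{o\}\times[K]$ thus have equal weights and form a clique, so the given half has weight at most $1/K$. Shifts preserve $H$ as well. Lemma~\ref{lem:S}(b), with $b\le m/K$, bounds the weight of the neighbors of $\rho$ in the root block by $L^2/K$. Its other neighbors lie in at most $\Lambda$ marked cells, of total weight at most $1/K$.

(c) Fix the link at a half $(i,\ell,1)$ of the root cell. Its branches at $S_0^\circ\times[K]$ are labeled identically, and so are its remaining branches. Hence permutations of $[K]$ and shifts of $S_0$ preserve $(F,E)$. The former show, as in (b), that the given half has weight at most $1/K$. The at most $L$ halves with $\beta=1$ cover the root cell except $\rho$, so $p(N(\rho))\le L/K+\Lambda\eta\le2L^2/K$.

For $s\in S_0^\circ$ let $q(s)$ be the total weight of the halves at $\{s\}\times[K]$, and let $q(s)=0$ otherwise. This function is shift-invariant, and it gives weight at most $1$ to each clique $Y_{i',\ell'}$ of $S_0$. By Lemma~\ref{lem:S}(a), the extension of $\gamma_{d,u}\times\mathrm{id}$ preserves $(F,E)$ within distance $r$ of each cell at $\{o\}\times[K]$. So $q(o)=q(\gamma_{d,u}(o))$. Lemma~\ref{lem:S}(c) and~\eqref{eq:par} give $q(N^+(o))\le d^{-7}$.

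A path from $\rho$ to another open cell must leave the root cell through a half with $\beta=1$, and this takes two hops. So every vertex of $B_2(\rho)\setminus\{\rho\}$ in an open cell is counted in $q(N^+(o))$ for one of at most $L$ links. The other vertices lie in at most $\Lambda+\Lambda^2$ marked cells. The total weight is at most $Ld^{-7}+1/K\le2d^{-3}$.
\end{proof}

\subsection{Composing the Gadgets}
We next trade the marks of a cell graph $G$ for marks that lie one step farther away. Roughly, a marked cell becomes the root of a gadget marked by $H$, which keeps it light. An unmarked cell becomes the root of a gadget marked by $F$. The root cell of the gadget is unmarked in both cases.

The cell graph $G*R$ is grown from a \emph{root copy} of $G$, whose root it inherits. For every cell $g$ of a copy of $G$ that is not yet attached to a copy of $R$, we create a copy of $R$:
\begin{itemize}
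\item Its vertex $\rho$ is identified with $g$.
\item Each of its other vertices is identified with the cell $g$ of a new copy of $G$.
\item Cells identified with adjacent vertices are joined completely, by \emph{$R$-edges}.
\end{itemize}
Edges within copies of $G$ are \emph{$G$-edges}. A cell of $G*R$ is the union of the old cells identified with the vertices of one cell of a copy of $R$. We write $R_g$ for the copy of $R$ at the cell $g$ of the root copy.

For each vertex $c$ of $R$ fix an automorphism $\tau_c$ with $\tau_c(\rho)=c$, where $\tau_\rho=\mathrm{id}$. Define a marking $H_c$ of $R$: it is $H$ if $c\in E$, it contains all cells if the cell of $c$ is in $F$, and it is empty otherwise.

Given a marking $M$ of $G$ and a vertex $c$ of $R$, we define a marking $M^c$ of $G*R$. Each copy of $G$ receives a vertex of $R$ as its \emph{color}, and the root copy receives $c$. Consider a copy of $R$ created for a cell $g$ of a copy of color $y$.
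\begin{itemize}
\item If $g\notin M$, its cell $C$ is marked when $\tau_y(C)\in F$. The copy of $G$ at its vertex $z$ gets color $\tau_y(z)$.
\item If $g\in M$, it is marked by $H_y$. All copies of $G$ at its vertices get color $y$.
\end{itemize}
In both cases the root cell of this copy of $R$ is marked exactly when the cell of $y$ is in $F$.

\begin{lemma}\label{lem:prod}
Let $f$ be $t$-local on $G*R$, where $0\le t\le\infty$. For $v$ in the root copy put $f_c(M,v)=f(M^c,v)$.
\begin{enumerate}
\item[(a)] Each $f_c$ is $(t-1)$-local on $G$.
\item[(b)] Let $g\notin M$. Some isomorphism from $(G*R,M^c)$ to $(G*R,M^\rho)$ maps the root copy identically onto the copy of $G$ at vertex $c$ of $R_g$. So $f_c(M,\cdot)$ gives the weights on that copy under $M^\rho$. The function $c\mapsto f_c(M,g)$ is $t$-local for $(F,E)$.
\item[(c)] Let $g\in M$. Under $M^c$, the weights of the old cells at the vertices of $R_g$ form a function that is $t$-local for $H_c$. Its value at $\rho$ is $f_c(M,g)$. If $c\notin E$, it is constant.
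\end{enumerate}
\end{lemma}
\begin{proof}
(a) Applying an automorphism $\alpha$ of $G$ in all copies gives an automorphism of $G*R$ that carries $M^c$ to $(\alpha M)^c$. So it suffices to show that the marks of $M^c$ within distance $t$ of $v$ depend only on the marks of $M$ within distance $t-1$ of $v$.

Let $C$ be a cell of $G*R$. Suppose the copies of $R$ leading from the root copy to $C$ were created for the cells $g_1,\dots,g_h$ of $G$; consecutive ones are distinct. The mark of $C$ depends only on which $g_i$ are in $M$. If $C$ is the root cell of its copy, it does not depend on $g_h$.

Each cell of $G*R$ consists of copies of a single cell of $G$. This cell changes by at most one step along a $G$-edge and does not change along an $R$-edge. A path from $v$ to $C$ enters the $h$ copies in order, each at its root cell. Reaching the $i$-th takes at least $\mathrm{dist}_G(v,g_i)$ steps. At least one more step follows, unless $i=h$ and $C$ is that root cell. So if $C$ is within distance $t$ of $v$, every $g_i$ that matters is within distance $t-1$.

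(b) Rename the vertices of each copy of $R$ at an unmarked cell by the relevant $\tau_y$. The rule for unmarked cells then reads: a copy of $G$ of color $y$ is attached at vertex $y$, the marking is $F$, and the copy of $G$ at each vertex $z$ has color $z$. Let $\mathcal B(y,g)$ be a copy of color $y$ together with everything grown from its cells other than $g$. Whatever $c$ is, $(G*R,M^c)$ consists of a copy of $R$ marked by $F$, with $\mathcal B(z,g)$ at each vertex $z$. The root copy is the one at $c$. This gives the isomorphism.

Now let $\psi$ be an automorphism of $R$ that preserves $(F,E)$ within distance $t$ of $c$. Map the structure with root color $c$ to the one with root color $\psi(c)$, working outward from the root copy. Use $\psi$ on the renamed copies of $R$, and the identity on all other copies of $R$ and $G$. This is an isomorphism of cell graphs that replaces each color $y$ by $\psi(y)$.

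To compare marks, project the cells of $G*R$ to cells of $R$. A cell of a renamed copy goes to itself, and a cell of a copy marked by $H_y$ goes to the cell of $y$. Both ends of a $G$-edge in a copy of color $y$ project to the cell of $y$, so the projection does not increase distances. Thus cells within distance $t$ of $g$ project to within distance $t$ of $c$. There $\psi$ preserves $F$, and $H_y=H_{\psi(y)}$. So the marks within distance $t$ of $g$ are preserved, and $f_c(M,g)=f_{\psi(c)}(M,g)$.

(c) Here every vertex of $R_g$, including $\rho$, carries the branch $\mathcal B(c,g)$. Every automorphism of $R_g$ therefore extends by permuting branches, and the extension preserves all marks outside $R_g$. This gives locality. If $c\notin E$, every automorphism preserves $H_c$, and $R$ is vertex-transitive.
\end{proof}

We iterate the composition $k=r+1$ times. For $0\le j\le k+1$ let
\[
K_j=Q^j,\qquad \Lambda_j=3LDK_j,\qquad\Gamma_j=4LDK_j,\qquad\eta_j=(QK_j)^{-3}.
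\]
Note that $2\Gamma_{j-1}+\Lambda_j\le\Gamma_j$. Let $G_0$ be a single vertex $X$, which is unmarked in $M_0$ and marked in $M'_0$. For $1\le j\le k$ put
\[
G_j=G_{j-1}*R(j\log Q),\qquad M_j=(M_{j-1})^\rho,\qquad M'_j=(M'_{j-1})^\rho .
\]
The root of $G_j$ is $X$, and its cell $g_X$ is unmarked in $M_j$. By induction, the closed neighborhood of any vertex of $G_j$ meets at most $\Gamma_j$ cells. The neighborhood of the whole cell $g_X$ meets far more cells, but by symmetry it holds only a small share of their weight.

\begin{lemma}\label{lem:share}
Let $f$ be $\infty$-local on $G_j$, with $f(M_j,g)\le\lambda$ for every cell $g$ within distance $1$ of $X$. Then $f(M_j,N^+(g_X))\le\Gamma_j\lambda$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and $M=M_{j-1}$. Neighbors outside $g_X$ along $R$-edges lie in at most $\Lambda_j$ cells. By Lemma~\ref{lem:prod}(b), the rest of $N^+(g_X)$ has the weight that $\bar f(M,\cdot)$ gives to the closed neighborhood of the root cell of $G_{j-1}$. Here $\bar f=\sum_cf_c$, summed over the root cell of $R$. This function is $\infty$-local on $G_{j-1}$.

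Let $g$ be a cell of $G_{j-1}$ within distance $1$ of $X$. If $g\notin M$, then $\bar f(M,g)$ is the weight of the root cell of $R_g$, which is at most $\lambda$. Let $g\in M$. Then $f_\rho(M,g)\le\lambda$. Every other $c$ in the sum is outside $E$, so the weights on $R_g$ under $M^c$ are constant. Apply Lemma~\ref{lem:prod}(b) at the cell of $X$. Its isomorphism takes the root cell of $R_g$ to a cell within distance $1$ of $X$, so $f_c(M,g)\le\lambda/|\Omega|$. In all cases $\bar f(M,g)\le2\lambda$. By induction the total is at most $(\Lambda_j+2\Gamma_{j-1})\lambda\le\Gamma_j\lambda$.
\end{proof}

Call a function $f$ on $G_j$ \emph{admissible} if it is $(j-1)$-local and $f(M,\cdot)$ is $(3,\eta_j)$-feasible for $M$, for both $M=M_j$ and $M=M'_j$.

\begin{lemma}\label{lem:induct}
If $0\le j\le k$ and $f$ is admissible on $G_j$, then $f(M_j,B_2(X))\le Q^{-3}+3jd^{-3}$.
\end{lemma}
\begin{proof}
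For $j=0$ the function ignores the marking, so $f(M_0,X)=f(M'_0,X)\le\eta_0=Q^{-3}$.

Let $j\ge1$, and note that $f$ is $r$-local. We first check that $f_\rho$ is admissible on $G_{j-1}$. It is $(j-2)$-local by Lemma~\ref{lem:prod}(a), and it inherits the clique bounds from the root copy. A marked cell within distance $3$ of $X$ has weight at most $K_j^{-3}=\eta_{j-1}$, by Lemmas~\ref{lem:prod}(c) and~\ref{lem:HF}(a).

Write $M=M_{j-1}$ and $\delta=2L^2/K_j$. If a cell $g$ of $G_{j-1}$ is within distance $1$ of $X$, the weights on $R_g$ under $M_j$ are $(2,\eta_j)$-feasible. By Lemma~\ref{lem:prod} they satisfy the hypothesis of Lemma~\ref{lem:HF}(b) if $g\in M$, and that of Lemma~\ref{lem:HF}(c) otherwise. We split $B_2(X)$ according to the edges on a path from $X$.

\emph{Only $G$-edges.} These vertices have weight $f_\rho(M,B_2(X))$.

\emph{Only $R$-edges.} The cell of $X$ is not in $M$. By Lemma~\ref{lem:HF}(c), the vertices not already counted have weight at most $2d^{-3}$.

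\emph{A $G$-edge, then an $R$-edge.} The middle vertex lies in one of at most $\Gamma_{j-1}$ cells of $G_{j-1}$. Each contributes at most $\delta$ by Lemma~\ref{lem:HF}(b,c).

\emph{An $R$-edge, then a $G$-edge.} Put $\bar f=\sum_{c\in N(\rho)}f_c$. By Lemma~\ref{lem:prod}(b), these vertices have weight at most $\bar f(M,N^+(g_X))$, with $g_X$ taken in $G_{j-1}$. We claim that $\bar f(M,g)\le\delta$ for all $g$ within distance $1$ of $X$. For $g\notin M$ this is Lemma~\ref{lem:HF}(c). For $g\in M$, the weights on $R_g$ under $M^c$ are constant, because $N(\rho)\cap E=\emptyset$. Move $R_g$ into $(G_j,M_j)$ by the isomorphism of Lemma~\ref{lem:prod}(b) at the cell of $X$.
\begin{itemize}
\item If $c$ is in the root cell of $R$, the clique of Lemma~\ref{lem:R} lands within distance $2$ of $X$. Hence $f_c(M,g)\le2/(K_j|\Omega|)$. There are fewer than $|\Omega|$ such $c$.
\item Otherwise the cell of $c$ is in $F$. The root cell of $R_g$ is then marked and lands within distance $2$ of $X$. Hence $f_c(M,g)\le\eta_j/|\Omega|$. There are at most $\Lambda_j|\Omega|$ such $c$.
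\end{itemize}
So $\bar f(M,g)\le3/K_j\le\delta$, as claimed. By Lemma~\ref{lem:share}, this case contributes at most $\Gamma_{j-1}\delta$.

By~\eqref{eq:par}, $2\Gamma_{j-1}\delta=16L^3D/Q\le d^{-3}$. The last three cases thus contribute at most $3d^{-3}$, and the induction hypothesis bounds the first.
\end{proof}

It remains to replace the marks by actual edges and to make the graph finite.

\begin{theorem}\label{thm:hard}
For every sufficiently large $r$ there is a graph $P_r$ with $2^{O(r^5\log^2r)}$ vertices and maximum degree $2^{O(r^4\log r)}$, and a vertex $X^*$ of it, with the following property. Let $p$ be a weight function that gives every clique weight at most $1$ and is equal on vertices with isomorphic $r$-balls. Then $p(B_2(X^*))\le1/4$.
\end{theorem}
\begin{proof}
Let $S_*=S(d,m_*)$ with $m_*=3(k+1)\log Q$, so that $2^{-m_*}=\eta_k$. For a marking $M$ of $G_k$, define a graph $P(M)$ on the pairs $(v,s)$ with $v$ within distance $r+3$ of $X$ and $s\in S_*^\circ$. Join $(v,s)$ to $(v',s')$ if $s=s'$ and $vv'$ is an edge, or if $ss'$ is an edge and $v,v'$ lie in the same marked cell. Let $P_r$ be the disjoint union of $P(M_k)$ and $P(M'_k)$, and let $X^*=(X,o)$ in $P(M_k)$.

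Each of the $k$ gadgets has $\log|\Omega|=O(r^3\log r)$, so cells of $G_k$ have size $2^{O(r^4\log r)}$. The degree bound follows. So does the size bound, since $|V(S_*)|=2^{O(dm_*^2)}$ and $m_*=O(r^2\log r)$.

Call $(M,v)$ \emph{central} if $M\in\{M_k,M'_k\}$ and $v$ is within distance $3$ of $X$. For a central pair let $f(M,v)$ be the weight of $(v,o)$ in $P(M)$. If two central pairs are related by $\approx_r$ through $\alpha$, then $\alpha\times\mathrm{id}$ is an isomorphism of the corresponding $r$-balls, so their values agree. Hence $f$ extends to an $r$-local function, with value $0$ on classes that have no central pair. It satisfies the clique bounds within distance $3$.

For a marked cell $g$ within distance $3$, put $q(s)=p(g\times\{s\})$ on $S_*^\circ$ and $q=0$ elsewhere. This function gives each clique of $S_*$ weight at most $1$. Shifts act as automorphisms of $P(M)$, so $q$ is shift-invariant. Since $r<d$, the map $\mathrm{id}\times\gamma_{d,u}$ takes the $r$-ball of $(v,o)$ onto that of $(v,\gamma_{d,u}(o))$. Lemma~\ref{lem:S}(c) now gives $q(o)\le\eta_k$ and $q(N^+(o))\le L^2\eta_k$. In particular $f$ is admissible on $G_k$.

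The cell of $X$ is unmarked in $M_k$. So $B_2(X^*)$ is covered by $B_2(X)\times\{o\}$ and the sets $g\times N(o)$ for the at most $\Gamma_k$ marked cells $g$ that meet $N(X)$. By Lemma~\ref{lem:induct}, its weight is at most $Q^{-3}+3kd^{-3}+\Gamma_kL^2\eta_k\le1/4$.
\end{proof}

\begin{corollary}\label{cor:local}
Every randomized \local{} algorithm that finds a $2$-ruling set with probability at least $1/2$ on $n$-vertex graphs of maximum degree at most $\Delta$ needs
\[
\Omega\Bigl(\min\Bigl\{\Bigl(\frac{\log\Delta}{\log\log\Delta}\Bigr)^{1/4},\ \Bigl(\frac{\log n}{(\log\log n)^2}\Bigr)^{1/5}\Bigr\}\Bigr)\text{ rounds.}
\]
\end{corollary}
\begin{proof}
Take the largest $r$ for which $P_r$ respects both bounds, and pad it with isolated vertices. Suppose the algorithm takes at most $r-2$ rounds. Use one more round to drop every selected vertex with a selected neighbor. The output is now always independent, and correct outputs are unchanged. With uniformly random identifiers and port numbers, the selection probabilities satisfy the hypothesis of Theorem~\ref{thm:hard}. So $X^*$ is covered with probability at most $1/4$.
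\end{proof}

\subsection{Lifting without Component Stability}
Let $\mathcal A$ be any randomized MPC algorithm with memory $O(n^\eps)$ that outputs a set of vertices. Fix a constant $0<\kappa<1/4$ with $(1+\kappa)\eps<1$. Given $\nu$, set $n=2\nu\lceil\nu^\kappa\rceil$. For a graph $P$ with at most $\nu^\kappa$ vertices, let $I$ consist of $2\nu$ disjoint copies of $P$, padded to $n$ vertices with isolated vertices.

A \emph{scrambled run} of $\mathcal A$ assigns the identifiers $1,\dots,n$ uniformly at random, sorts the edges by identifiers, distributes them to the machines in this order, and executes $\mathcal A$. The probability that it selects a given vertex depends only on the isomorphism type of the input rooted at that vertex. For $v\in V(P)$, let $p(v)$ be this probability for any copy of $v$ in $I$.

\begin{lemma}\label{lem:lift}
Suppose $\mathcal A$ takes $T$ rounds on $I$. Suppose also that for some $2\le r\le\nu$, two vertices $u,v$ of $P$ have isomorphic $r$-balls and $|p(u)-p(v)|\ge1/\nu$. Then, given $P$, the cycle problem on $\nu$ vertices can be solved with probability $1-1/\nu$ in $O((T+1)\log\nu/\log r)$ rounds of sublinear-memory MPC.
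\end{lemma}
\begin{proof}
A scrambled run takes $T+O(1)$ rounds with memory $O(\nu^{c})$ for a constant $c<1$. The identifiers are obtained by sorting random keys of $O(\log\nu)$ bits, and ties occur with negligible probability. Polynomially many runs can be executed in parallel. By Hoeffding's inequality, $O(\nu^2\log\nu)$ runs estimate all selection probabilities to within $1/(10\nu)$, except with probability $\nu^{-3}$.

First estimate $p$ on $I$ itself. One machine, which holds $P$, then finds vertices $u,v$ whose estimates differ by at least $8/(10\nu)$, together with an isomorphism $\varphi$ between their $r$-balls. From now on, an estimate of a probability that equals $p(u)$ or $p(v)$ tells us which one it equals.

We show how to compose $r$ permutations $\pi_1,\dots,\pi_r$ of $[2\nu]$ in $T+O(1)$ rounds. Let $\Sigma_i$ be the set of vertices exactly $i$ hops from $u$. Fix a bit position and build the following graph, in $O(1)$ rounds.
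\begin{itemize}
\item For $x\in[2\nu]$ and $0\le i\le r$, create a copy $(x,i)$ of $P[\Sigma_i]$.
\item For $i\ge1$, join $(x,i-1)$ to $(\pi_i(x),i)$ as $\Sigma_{i-1}$ is joined to $\Sigma_i$ in $P$.
\item If the chosen bit of $y$ is $0$, attach a copy of $P-B_r(u)$ to $(y,r)$ as in $P$. If it is $1$, identify $\Sigma_r$ with $\varphi(\Sigma_r)$ and attach a copy of $P-B_r(v)$ instead.
\end{itemize}
Each chain of copies starting at some $(x,0)$ forms a complete copy of $P$. So the graph is isomorphic to $I$, whatever the permutations are. The single vertex of $(x,0)$ plays the role of $u$ or of $v$ according to the chosen bit of $\pi_r\circ\dots\circ\pi_1(x)$. Estimating its selection probability reveals this bit. We treat all $x$ and all bit positions in parallel.

Now take an instance of the cycle problem. Let $\pi$ be the permutation of its $2\nu$ directed edges that sends each one to the next along its cycle. There are two cycles exactly when $\pi^{\nu/2}$ is the identity. Write $\nu/2$ in base $r$ and use Horner's rule: starting from $\sigma=\mathrm{id}$, replace $\sigma$ by $\sigma^r\circ\pi^a$ for each digit $a$. Each digit takes three compositions of at most $r$ permutations, and there are $O(\log\nu/\log r)$ digits. A union bound over the estimates completes the proof.
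\end{proof}

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Let $\Delta=\Delta(n)\le n$ be computable and tend to infinity. No randomized sublinear-memory MPC algorithm finds a $2$-ruling set with probability at least $1/2$ in $o(\log\log\Delta)$ rounds on all $n$-vertex graphs of maximum degree at most $\Delta$. In particular, there is no $o(\log\log n)$-round algorithm for general graphs.
\end{theorem}
\begin{proof}
Suppose $\mathcal A$ is such an algorithm. With $O(1)$ more rounds we make its output always independent, as in Corollary~\ref{cor:local}. Given a large $\nu$ and the corresponding $n$, choose $r=\lfloor\log^{1/6}\Delta(n)\rfloor$ and $P=P_r$. Then $P$ has at most $\min\{\Delta(n),\nu^\kappa\}$ vertices, so $I$ is a valid input. The function $p$ gives every clique weight at most $1$, and $p(B_2(X^*))\ge1/2$.

Let $\tilde p(v)$ be the minimum of $p$ over the vertices whose $r$-ball is isomorphic to that of $v$. Theorem~\ref{thm:hard} applies to $\tilde p$, so $\tilde p(B_2(X^*))\le1/4$. Hence some vertex $v$ has $p(v)-\tilde p(v)\ge1/(4\nu^\kappa)\ge1/\nu$. Lemma~\ref{lem:lift} now solves the cycle problem in $o(\log\nu)$ rounds, because $\log r=\Theta(\log\log\Delta)$. This contradicts the conjecture.
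\end{proof}

The lifting lemma is not specific to ruling sets.

\begin{corollary}
Under Conjecture~\ref{conj}, Theorem~\ref{thm:main} also holds for MIS, for maximal matching, and for approximating minimum vertex cover within any constant factor $\alpha$.
\end{corollary}
\begin{proof}
An MIS is a $2$-ruling set, and a maximal matching gives a $2$-approximate vertex cover. For vertex cover we use the following fact from~\cite{KMW16}. For every $r$ there is a graph $P$ with $2^{O(r^3)}$ vertices that has an independent set $C$ containing all but a $1/r$ fraction of them, such that each vertex of $C$ has a neighbor with an isomorphic $r$-ball.

Choose $r$ as before. Replace any output with more than $2\nu\alpha|V(P)|/r$ vertices by the empty set; this does not affect correct outputs on $I$. Then $p(V(P))\le\alpha|V(P)|/r$, so for large $r$ some $u\in C$ has $p(u)\le1/8$. Every neighbor $v$ of $u$ has $p(u)+p(v)\ge1/2$. So Lemma~\ref{lem:lift} applies.
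\end{proof}

\section{Future Work}
For general degrees, the sublinear-memory complexity of $2$-ruling sets lies between our conditional $\log\log n$ bound and $\tilde O(\log^{1/6}n)$. The $\poly(\log\log n)$-round algorithm asked for in~\cite{PP22} remains possible. By Corollary~\ref{cor:local}, it cannot be a round-by-round simulation of a \local{} algorithm, even a randomized one. In \local{} itself, the exponent of $\log n$ lies between $1/5$ and $1/2$, and it would be good to determine it. Finally, our construction gives no bound for $3$-ruling sets, because the marking $H$ controls only the first neighborhood of $\rho$.

\end{document}
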